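# ONE-DIMENSIONAL STOCHASTIC APPROXIMATION WITHOUT GROWTH CONDITIONS: EXACT CRITERIA FOR LÉVY NOISE

Claude

*Autonomous unpublished manuscript*

**1.** On a stochastic basis satisfying the usual conditions we study the one-dimensional procedure

$$dX_t=\gamma_tR(X_t)\,da_t+\gamma_t\sigma(t,X_{t-})\,dm_t \tag{1}$$

for finding the root $0$ of a function $R$. Here $a$ is a continuous increasing adapted process, $\gamma>0$ and $\sigma(t,\omega,x)$ are predictable, and $m$ is a locally square integrable martingale which may have jumps. Put $\tau_n=\inf\{t:|X_t|\ge n\}$. A solution is an adapted càdlàg process, defined before its explosion time $\zeta=\lim\tau_n$, which satisfies the equation on every $[0,\tau_n]$. The stochastic integral in (1), stopped at $\tau_n$, is required to be a local martingale.

Melnikov and Rodkina [1; Theorem 2] found that for continuous $m$ the convergence $X_t\to0$ needs no restriction on the growth of $\sigma$. We ask which discontinuous noises have the same property.

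The answer is given by the Lyapunov exponents $\psi(s)$ of the linear equations $dX=sX_-\,dm$. For a square integrable Lévy martingale and standard gains, the procedure converges for all regular coefficients $\sigma(t,x)$, whatever their growth, if and only if $\psi\le0$ on the real line (Theorems 1 and 2). Our main result, Theorem 3, concerns the weaker requirement that no locally bounded $\sigma(t,x)$ produce an explosion. It decides this by an integral test for every real Lévy process other than a compound Poisson process, which obviously cannot cause one. For instance, the sum of a symmetric Cauchy process and an independent symmetric $\alpha$-stable process can cause an explosion exactly when $1/2<\alpha<1$.

Procedures with jumps were treated in great generality by Lazrieva, Sharia and Toronjadze [2; Theorem 1.2.1], with noise of at most linear growth. The non-explosion theorems in [3] and [4] admit restricted superlinear growth, and [5] gives explosion criteria for additive noise. Closest to Theorem 3 is the work of Döring and Kyprianou [6], who decide explosion for each positive continuous $\sigma(x)$ when $m$ is stable. Their proof rests on a time change which is not available for general $m$. That a martingale can escape to infinity by jumping across the origin goes back to Rogozin and Foss; see [7]. The comparison of drift with variance by logarithmic and power test functions is Lamperti's method, for which we also refer to [7].

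**2.** We begin with notation. The letters $H$ and $c$ stand for positive constants which may change from line to line. For $b\in\mathbb R$, $q\ge0$ and a measure $\nu$ on $\mathbb R\setminus\{0\}$ with $\int z^2\nu(dz)<\infty$, put

$$\psi(s)=bs-\tfrac12qs^2+\int\big(\ln|1+sz|-sz\big)\,\nu(dz),$$

$$\mathcal L^uf(x)=buf'(x)+\tfrac12qu^2f''(x)+\int\big(f(x+uz)-f(x)-uzf'(x)\big)\,\nu(dz).$$

The inequality

$$\ln|1+v|\le v+v^2/2,\qquad v\in\mathbb R, \tag{2}$$

and Fatou's lemma show that $\psi$ is upper semicontinuous and $-\infty\le\psi(s)\le H(1+s^2)$. Suppose $m$ is a Lévy process with mean $bt$, Gaussian variance $q$ and Lévy measure $\nu$, and let $\mathcal E$ be the stochastic exponential of $sm$. If $\psi(s)$ is finite, then by the Doléans formula $\ln|\mathcal E_t|$ is a Lévy process with mean $t\psi(s)$.

Returning to (1), assume that there is a continuous increasing adapted process $V$ such that $da_t=\alpha_tdV_t$, $d\langle m^c\rangle_t=q_tdV_t$, and the jump measure of $m$ has compensator $\nu_t(dz)\,dV_t$. Put $\beta_t=q_t+\int z^2\nu_t(dz)$, and let $\psi_t$ and $\mathcal L_t^u$ correspond to the triplet $(0,q_t,\nu_t)$.

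**Theorem 1.** *Suppose that there are $\delta>0$ and a predictable $\Delta\ge0$ such that* a.s.

(i) $\int_0^\infty\gamma_t\,da_t=\infty$ *and* $\int_0^\infty\Delta_t\,dV_t<\infty$;

(ii) *$R$ is continuous and $xR(x)<0$ for $x\neq0$;*

(iii) $2\gamma_t\alpha_txR(x)+\gamma_t^2\beta_t\sigma^2(t,x)\le\Delta_t$ *for all $t$ and $|x|\le\delta$;*

(iv) $\psi_t(s)\le\Delta_t$ *for all $t$ and $s\in\mathbb R$.*

*Then every solution of* (1) *satisfies* $\mathbf P\{\zeta=\infty,\ X_t\to0\}=1$.

For continuous $m$ the condition (iv) holds automatically, and we recover [1; Theorem 2]. For Lévy noise and $V_t=t$ it amounts to $\psi\le0$, and this cannot be weakened. Let $\Sigma$ be the class of nonrandom continuous functions $\sigma(t,x)$ which, on each bounded set of $x$, are bounded and Lipschitz in $x$ uniformly in $t\ge0$.

**Theorem 2.** *Let $m$ be a square integrable Lévy martingale, let $a_t=t$, and let $R$ be Lipschitz with $xR(x)<0$ for $x\ne0$. Let $\gamma$ be nonrandom, nonincreasing and locally Lipschitz, with $\int_0^\infty\gamma_t\,dt=\infty$ and $\int_0^\infty\gamma_t^2\,dt<\infty$. Then $X_t\to0$* a.s. *for all $\sigma\in\Sigma$ and all initial points if and only if $\psi(s)\le0$ for all $s\in\mathbb R$. Otherwise there is $\sigma\in\Sigma$ for which $\mathbf P\{\zeta=\infty,\ |X_t|\to\infty\}$ tends to $1$ as $|X_0|\to\infty$.*

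The Lyapunov function will be a logarithmic potential:

$$W(x)=\int\big(\ln|x-w|-\ln|w|\big)\,\mu(dw),\qquad \mu(dw)=\frac8{3\pi}(1-w^2)^{3/2}I_{\{|w|\le1\}}\,dw.$$

**Lemma 1.** *The function $W$ is even, increases from $0$ to $\infty$ on $[0,\infty)$, and has two bounded continuous derivatives. Moreover, $0<W'(x)/x\le4$ (at $x=0$ the ratio is read as $4$), and*

$$W(x+v)-W(x)-vW'(x)\le\frac{W'(x)}{2x}\,v^2,\qquad x,v\in\mathbb R, \tag{3}$$

$$\mathcal L^uW(x)=\int\psi\Big(\frac u{x-w}\Big)\,\mu(dw),\qquad |x|>1,\ u\in\mathbb R. \tag{4}$$

*Proof.* The probability measure $\mu$ has Cauchy transform $\frac83\big((z^2-1)^{3/2}-z^3+\frac32z\big)$. Its real part on the real axis gives

$$W'(x)=4x-\tfrac83x^3+\tfrac83(x^2-1)_+^{3/2},\qquad x\ge0.$$

Hence $W\in C^2$. The ratio $W'(x)/x$ equals $4-\frac83x^2$ on $[0,1]$ and $\int(x^2-w^2)^{-1}\mu(dw)$ for $x>1$, so it is positive and decreasing. This gives the first assertions. It also shows that $W$ is a concave function of $x^2$, which is (3).

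For $|x|>1$ put $s_w=u/(x-w)$. Then $uW'(x)=\int s_w\,d\mu$, $u^2W''(x)=-\int s_w^2\,d\mu$ and $W(x+uz)-W(x)=\int\ln|1+s_wz|\,d\mu$. In view of (2) the integrations in $w$ and $z$ may be interchanged, and (4) follows.

*Proof of Theorem 1.* Fix $0<\varepsilon\le\delta\wedge1$ and put $W_\varepsilon(x)=W(x/\varepsilon)$. By Itô's formula, $dW_\varepsilon(X_t)=D_t\,dV_t+dM_t$, where $M$ is a local martingale on $[0,\zeta)$, $M_0=0$, and

$$D_t=\gamma_t\alpha_tR(x)W_\varepsilon'(x)+\mathcal L_t^uW_\varepsilon(x),\qquad x=X_{t-},\quad u=\gamma_t\sigma(t,x).$$

If $|x|\le\varepsilon$, then (3) and (iii) give $D_t\le2\varepsilon^{-2}\Delta_t$. If $|x|>\varepsilon$, then (4), after scaling, and (iv) give $D_t\le\Delta_t-\gamma_t\alpha_t|R(x)W_\varepsilon'(x)|$. Thus

$$W_\varepsilon(X_t)+A_t^2=W_\varepsilon(X_0)+A_t^1+M_t,$$

where $A^1=2\varepsilon^{-2}\int_0^\cdot\Delta\,dV$ and $A^2$ are continuous and increasing, $A^1_\infty<\infty$, and

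$$dA_t^2\ge\gamma_t\,|RW_\varepsilon'|(X_{t-})\,I_{\{|X_{t-}|>\varepsilon\}}\,da_t. \tag{5}$$

Stop $M$ when $W_\varepsilon(X_0)+A^1$ first becomes at least $N$. The stopped process is bounded below by $-N$, and so has a finite limit at $\zeta$. Letting $N\to\infty$, we see that $M$, $A^2$ and $W_\varepsilon(X)$ have finite limits at $\zeta$ a.s.

Therefore $\zeta=\infty$, and $|X_t|$ tends to a finite limit $\xi$. On $\{\xi>\varepsilon\}$ the relations (5), (i) and (ii) would give $A^2_\infty=\infty$. Hence $\xi\le\varepsilon$ a.s., and $\varepsilon$ is arbitrary.

*Proof of Theorem 2.* If $\psi\le0$, apply Theorem 1 with $V_t=t$ and $\Delta_t=H\gamma_t^2$.

Suppose $\psi(s)=2p>0$ for some $s$. Put $T(x)=p^{-1}\ln^+|x|$ and $\sigma(t,x)=sx/\gamma_{t\wedge T(x)}$, so that $\sigma\in\Sigma$. The solution of $dY_t=\gamma_tR(Y_t)\,dt+sY_{t-}\,dm_t$, $Y_0=x\neq0$, satisfies

$$Y_t=x\,\mathcal E_t\exp\int_0^t\gamma_v\frac{R(Y_v)}{Y_v}\,dv.$$

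Here $R(y)/y$ is bounded, $\gamma_t\to0$, and $t^{-1}\ln|\mathcal E_t|\to2p$ a.s. Consequently $\ln|Y_t|\ge\ln|x|+pt-\xi$ for all $t$, with a finite random variable $\xi$ not depending on $x$. On $\{\xi<\ln|x|\}$ we have $T(Y_t)>t$ for all $t$, and so $X=Y$ there by pathwise uniqueness. This proves the theorem.

**3.** Now let $m$ be an arbitrary real Lévy process, and consider the equation

$$dX_t=\sigma(t,X_{t-})\,dm_t. \tag{6}$$

We call $\sigma$ locally bounded if $|\sigma(t,\omega,x)|\le\bar\sigma(x)$ for a nonrandom continuous $\bar\sigma$.

Remove from $m$ its jumps of modulus greater than $1$. What remains has a mean $bt$, a Gaussian variance $q$, and a Lévy measure $\nu$ carried by $[-1,1]$. In this section $\psi$ and $\mathcal L^u$ refer to this triplet. Put

$$h(s)=qs^2+\int(1\wedge s^2z^2)\,\nu(dz),\qquad \rho(p)=\inf\Big\{\frac{h(s)}{\psi(s)}:\ s\in\mathbb R,\ \psi(s)>p\Big\},\quad p\ge1,$$

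with $\inf\emptyset=\infty$. The function $h$ is the usual measure of fluctuation (see Pruitt [8]). So $\rho(p)$ is the least ratio of fluctuation to drift with which $\ln|X|$ can be made to grow faster than $p$. It is nondecreasing in $p$.

**Theorem 3.** *Let $m$ be a real Lévy process which is neither zero nor compound Poisson.*

(a) *If*

$$\int_1^\infty\frac{\rho(p)}{p^2}\,dp=\infty, \tag{7}$$

*then $\zeta=\infty$* a.s. *for every locally bounded predictable $\sigma$ and every solution of* (6).

(b) *If the integral converges, there is a nonrandom, smooth, locally bounded $\sigma(t,x)$ such that $\mathbf P\{\zeta\le1\}>0$ for all initial points of sufficiently large modulus.*

(c) *If the integral converges even when $s$, in the definition of $\rho$, is restricted to one sign, then $\sigma$ in* (b) *can be taken independent of $t$. For symmetric $m$, the condition* (7) *holds if and only if no smooth positive $\sigma(x)$ produces an explosion.*

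Three lemmas precede the proof. In all of them $m$ is as in the theorem. Write $h=h_0+h_1$, where

$$h_0(s)=s^2\Big(q+\int_{|sz|\le1}z^2\,\nu(dz)\Big),\qquad h_1(s)=\nu\{z:|sz|>1\}.$$

The function $h$ is even and nondecreasing in $|s|$, and $h(\lambda s)\le\lambda^2h(s)$ for $\lambda\ge1$. We distinguish cases according to Feller's condition of stochastic compactness,

$$0<h(s)\le Hh_0(s)\qquad\text{for all large }|s|. \tag{8}$$

For $0<\eta\le1/4$ and $f(x)=|x|^{-\eta}$ we have $\mathcal L^{sx}f(x)=\Psi(\eta,s)f(x)$, where

$$\Psi(\eta,s)=-\eta bs+\tfrac12\eta(\eta+1)qs^2+\int\big(|1+sz|^{-\eta}-1+\eta sz\big)\,\nu(dz).$$

This function is convex in $\eta$, and $\Psi(\eta,s)\ge-\eta\psi(s)$. When $\psi(s)$ is finite, with $\ell=\ln|1+sz|$,

$$\Psi(\eta,s)=-\eta\psi(s)+\tfrac12\eta^2qs^2+\int(e^{-\eta\ell}-1+\eta\ell)\,\nu(dz). \tag{9}$$

**Lemma 2.** *If* (8) *fails, there are numbers $s_k$ of one sign and $p_k\to\infty$ such that $h(s_k)\le Hp_k$ and $\Psi(\eta,s_k)\le-\eta p_k$ for $0<\eta\le1/4$. In particular, $\psi(s_k)\ge p_k$ and $\rho$ is bounded.*

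*Proof.* By convexity it suffices to treat $\eta=1/4$. A common sign is obtained by passing to a subsequence.

Suppose first that $q=0$ and $\nu$ is finite. Then $h$ is bounded, and $d=b-\int z\,d\nu\neq0$ by the assumption on $m$. We have

$$\Psi(1/4,s)=-ds/4+\int\big(|1+sz|^{-1/4}-1\big)\,\nu(dz).$$

The mean of the last integral over $s$ between $S$ and $2S$ is bounded uniformly in $S$. Letting $dS\to+\infty$, we obtain the required sequence.

In the remaining case $h(s)\to\infty$, and $h_0(S)=o(h(S))$ along a sequence $S\to\infty$. Let $\lambda$ be uniformly distributed on $\{17\le|\lambda|\le18\}$. The mean of $|1+\lambda v|^{-1/4}-1$ is at most $-1/2$ for $|v|>1$ and at most $Hv^2$ for $|v|\le1$. The terms linear in $\lambda$ have mean zero. Hence the mean of $\Psi(1/4,\lambda S)$ is at most $Hh_0(S)-h_1(S)/2$, which is eventually less than $-h(S)/4$. Choose a value of $\lambda$ at which $\Psi$ does not exceed its mean, and note that $h(\lambda S)\le18^2h(S)$.

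Under (8) the difficulty is that a jump with $sz$ close to $-1$ throws the process almost to the origin. The next lemma shows that such jumps are rare when $s$ maximizes a suitably weighted $\psi$. We use the classical integral

$$c_\alpha=\int_0^\infty\ln|1-t^2|\,t^{-1-\alpha}\,dt=\frac\pi\alpha\cot\frac{\pi\alpha}2,\qquad0<\alpha<2. \tag{10}$$

**Lemma 3.** *Assume* (8). *For every $s_0$ with $\psi(s_0)$ sufficiently large there is $s$ of the same sign such that $\psi(s)\ge\psi(s_0)$, $h(s)/\psi(s)\le h(s_0)/\psi(s_0)$, and*

$$\Psi(\eta,s)\le-\eta\psi(s)+H\eta^2\big(h(s)+\psi(s)\big),\qquad0<\eta\le1/4,$$

*where $H$ does not depend on $s_0$.*

*Proof.* Since $\psi$ is upper semicontinuous and $\psi(s)\le H(1+s^2)$, the function $\psi(s)/\max\{1,|s/s_0|^3\}$ attains its maximum on the half-line $s/s_0\ge0$. Let $s$ be a point of maximum. The first two inequalities follow from $h(s)\le h(s_0)\max\{1,|s/s_0|^2\}$. Also, $|s|$ is large because $\psi(s)$ is.

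For $0<t<1$ maximality gives $\psi((1+t)s)\le(1+t)^3\psi(s)$ and $\psi((1-t)s)\le\psi(s)$. Add these inequalities and subtract $2\psi(s)$. With $w=|sz|/|1+sz|$ we get

$$\int\ln|1-t^2w^2|\,\nu(dz)\le7t\psi(s)+qs^2t^2.$$

The integrand is at most $2\ln^+w$, which is integrable because $\psi(s)$ is finite. We may therefore integrate against $t^{-3/2}dt$ over $(\varepsilon,1)$ and change the order of integration:

$$\int w^{1/2}\big(P(w)-P(\varepsilon w)\big)\,\nu(dz)\le14\psi(s)+qs^2,\qquad P(v)=\int_0^v\ln|1-t^2|\,t^{-3/2}\,dt. \tag{11}$$

The function $P$ is $O(v^{3/2})$ at $0$, decreases on $[0,\sqrt2]$, and then increases to $c_{1/2}=2\pi$. Consequently $P(\varepsilon w)\le\max\{0,P(w)\}$ and

$$w^{1/2}P(w)\ge\pi w^{1/2}I_{\{w\ge1\}}-H(1\wedge w^2).$$

So the integrand in (11) is at least $-H(1\wedge w^2)\ge-4H(1\wedge s^2z^2)$, and Fatou's lemma applies as $\varepsilon\to0$. If $|1+sz|\le1/2$, then $w\ge(2|1+sz|)^{-1}\ge1$. We conclude that

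$$\int_{|1+sz|\le1/2}|1+sz|^{-1/2}\,\nu(dz)\le H\big(h(s)+\psi(s)\big). \tag{12}$$

Next, $h$ is locally Lipschitz on $(0,\infty)$, and $vh'(v)=2h_0(v)$ a.e. Thus (8) yields $h(v)\le H(v/|s|)^ch(s)$ for $1\le v\le|s|$. Since $h_1\le h$, and $h_1(v)=0$ for $0\le v\le1$,

$$\int(\ln^+|sz|)^2\,\nu(dz)=2\int_1^{|s|}h_1(v)\ln\frac{|s|}v\,\frac{dv}v\le Hh(s). \tag{13}$$

Finally, the integrand in (9) is at most $\frac12\eta^2\ell^2\max\{1,e^{-\ell/4}\}$. This is bounded by $H\eta^2|1+sz|^{-1/2}$ where $|1+sz|\le1/2$, and by $H\eta^2\big((1\wedge s^2z^2)+(\ln^+|sz|)^2\big)$ elsewhere. Now (12) and (13) finish the proof.

The last lemma is needed only for part (c).

**Lemma 4.** *Let $U$ be a compact interval not containing $0$, and let $\varepsilon>0$. There are $\delta>0$ and $\chi\in C_b^2(\mathbb R)$ such that $|\chi|\le\varepsilon$ and $\mathcal L^u\chi\ge I_{[-\delta,\delta]}-\varepsilon$ for all $u\in U$.*

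*Proof.* For $s\ge1$ put $B(s)=s\big(b-\int_{|sz|>1}z\,d\nu\big)$. The assumption on $m$ gives $h(s)+|B(s)|\to\infty$. If $g\in C_b^2$ and $g_s(x)=g(sx)$, then uniformly in $x$ and $u\in U$

$$\mathcal L^ug_s(x)=uB(s)g'(sx)+O\big(h(s)\big).$$

Choose a sequence $s\to\infty$ along which either $|B|=O(h)$, or $h=o(|B|)$ and $B$ has a fixed sign. In the first case take $g$ equal to $x^2$ near $0$, equal to $1$ outside $[-1,1]$, and positive except at $0$. In the second take $g$ supported in $[-1,1]$ with $uB(s)g'(0)>0$. In both cases $\mathcal L^ug_s(0)\ge c(h+|B|)(s)$ eventually.

For a suitable constant $H_1$, the functions $\chi_s=H_1g_s/(h+|B|)(s)$ then satisfy, uniformly in $u\in U$,

$$\sup|\chi_s|\to0,\qquad|\mathcal L^u\chi_s|\le H,\qquad\mathcal L^u\chi_s(0)\ge2,\qquad\sup_{|x|\ge\delta'}|\mathcal L^u\chi_s(x)|\to0$$

for each $\delta'>0$. The last relation holds because $\chi_s$ is constant outside $[-1/s,1/s]$, so that for large $s$ only jumps with $|uz|\ge\delta'/2$ contribute.

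Using the continuity of $\mathcal L^u\chi_s(x)$ in $(u,x)$, select successively members $\chi^1,\dots,\chi^n$ of this family and numbers $1=\delta_0>\delta_1>\dots>\delta_n>0$ such that

$$|\chi^j|\le\varepsilon,\qquad\mathcal L^u\chi^j(x)\ge-\varepsilon/2\ \text{ for }|x|\ge\delta_{j-1},\qquad\mathcal L^u\chi^j(x)\ge1\ \text{ for }|x|\le\delta_j.$$

For each $x$, at most one index satisfies $\delta_j<|x|<\delta_{j-1}$. If $n\ge2H/\varepsilon$, the arithmetic mean of the $\chi^j$ has the required properties with $\delta=\delta_n$.

*Proof of Theorem 3.* We may assume that $m$ has no jumps of modulus greater than $1$. Indeed, such jumps do not accumulate, so (a) can be applied between them. They are also independent of the rest of $m$ and are absent from $[0,1]$ with positive probability, which suffices for (b) and (c).

(a) The condition (7) means that $\sum2^{-k}\rho(2^k)=\infty$. In particular $\rho(p)\to\infty$, and so (8) holds by Lemma 2.

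For $0<\theta\le1$ put $f_\theta(y)=(1-e^{-\theta y})/\theta$, and put $f_0(y)=y$. Fix $|x|\ge4$ and $u$, and write $s=u/x$, $p=\mathcal L^uW(x)$ and $J=W(x+uz)-W(x)$. For $\theta>0$,

$$e^{\theta W(x)}\mathcal L^u(f_\theta\circ W)(x)=p-\tfrac12\theta qu^2W'(x)^2-\frac1\theta\int(e^{-\theta J}-1+\theta J)\,\nu(dz).$$

The last integrand is nonnegative. Since $1\le yW'(y)\le4/3$ for $|y|\ge2$, we have $\frac23|sz|\le|J|\le1$ whenever $|sz|\le1/2$. Hence, for $0\le\theta\le1$,

$$\mathcal L^u(f_\theta\circ W)(x)\le e^{-\theta W(x)}\big(p-c\theta h_0(2s)\big). \tag{14}$$

By (4) there is $s'$ with $|s'|\le2|s|$ and $\psi(s')\ge p$. Suppose $p>2^k$, where $k\ge k_0$ and $k_0$ is large. Then $|s|$ is large, and (8) gives

$$Hh_0(2s)\ge h(2s)\ge h(s')\ge\rho(2^k)\,p.$$

So the right side of (14) is nonpositive for $\theta=\theta_k=H_2/\rho(2^k)$, where $H_2$ is a suitable constant. If $\rho(2^k)=\infty$, then $\theta_k=0$ and the case $p>2^k$ does not occur. Enlarge $k_0$ so that all $\theta_k\le1$, and put

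$$G=\sum_{k\ge k_0}2^{-k}f_{\theta_k}\circ W.$$

This function is nonnegative and has two bounded continuous derivatives. As $|x|\to\infty$ it tends to $\sum2^{-k}/\theta_k=\infty$. For $|x|\ge4$ and every $u$,

$$\mathcal L^uG(x)\le p^+\sum_{k\ge k_0:\ 2^k\ge p}2^{-k}\le2.$$

For $|x|\le4$ and $|u|\le\bar\sigma(x)$ we have $\mathcal L^uG(x)\le H$. Itô's formula now gives $\mathbf E\big(G(X_{t\wedge\tau_n})\mid X_0\big)\le G(X_0)+Ht$. Letting $n\to\infty$, we obtain $\zeta=\infty$ a.s.

(b) There are sequences $s_k$, $p_k\ge2^k$ and $r_k\ge4$, indexed by $k\ge k_0$, such that $r_{k+1}\ge r_k+4$, $\sum2^{-k}r_k<\infty$, and

$$\Psi(\eta,s_k)\le p_k(r_k\eta^2-\eta),\qquad0<\eta\le1/4. \tag{15}$$

If (8) fails, take a subsequence in Lemma 2 and $r_k=4k$. If (8) holds, apply Lemma 3 to a point where $\psi>2^k$ and $h/\psi\le\rho(2^k)+1$, and take $p_k=\psi(s_k)$ and $r_k=H(\rho(2^k)+2)+4k$.

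Define

$$F(y)=\sum_{k\ge k_0}2^{-k}r_k\int_0^1e^{-vy/r_k}\,dv,\qquad\Phi(x)=F(\ln|x|).$$

The function $F$ is smooth and positive, and decreases to $0$. For $y>0$ the product

$$y^2|F'(y)|=\sum2^{-k}r_k^2\int_0^{y/r_k}ve^{-v}\,dv$$

is increasing, so $F''(y)\le2|F'(y)|/y$. The function $\Phi$ is a mixture of the powers $|x|^{-\eta}$ with $0<\eta\le1/4$. Therefore (15) gives, for $4r_k\le y=\ln|x|\le4r_{k+1}+4$,

$$\mathcal L^{s_kx}\Phi(x)\le p_k\big(r_kF''(y)+F'(y)\big)\le-2^{k-1}|F'(y)|\le-\frac14\int_0^1ve^{-5v}\,dv=:-c_*. \tag{16}$$

In the last step we kept only the term of index $k+1$ in $F'$, and used $y\le5r_{k+1}$. On $(-1,1)$ replace $\Phi$ by a function lying between $\Phi(1)$ and $\Phi$, so that the result belongs to $C_b^2$. This preserves (16).

We now join the linear functions $s_kx$. Let $\varphi$ be smooth and nondecreasing, equal to $0$ on $(-\infty,-1]$ and to $1$ on $[1,\infty)$. With parameters $0<\delta_k<1/4$ and $N_k\ge0$, put $y_k(t)=4r_k+2+\sin N_kt$ and

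$$\sigma(t,x)=x\Big[s_{k_0}+\sum_{k>k_0}(s_k-s_{k-1})\,\varphi\Big(\frac{\ln|x|-y_k(t)}{\delta_k}\Big)\Big]. \tag{17}$$

This coefficient is smooth and locally bounded, so (6) has a unique solution up to explosion. Call the set $\{(t,x):|\ln|x|-y_k(t)|\le\delta_k\}$ the $k$-th layer.

For $\ln|x|\ge4r_{k_0}$ outside the layers, (16) gives $\mathcal L^{\sigma(t,x)}\Phi(x)\le-c_*$. In the band $4r_k\le\ln|x|\le4r_k+4$, which contains the $k$-th layer, $\sigma/x$ lies between $s_{k-1}$ and $s_k$. Hence $\mathcal L^{\sigma(t,x)}\Phi(x)\le H_k$ there. Here and below the constants $H_k$ do not depend on any of the parameters $\delta_j$, $N_j$.

We claim that the expected time spent in the $k$-th layer before $1\wedge\zeta$ can be made arbitrarily small by the choice of $\delta_k$ and $N_k$, uniformly in the initial point and in the other parameters.

Divide $[0,1]$ into equal intervals of length $T$, and put $N_k=2\pi/T$. In a given interval let $\vartheta$ be the first time, if any, at which $|\ln|X|-4r_k-2|\le3/2$. The layer is not visited earlier in that interval. The coefficient is bounded on the band, so by stopping and Chebyshev's inequality,

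$$\mathbf P\Big\{\sup_{\vartheta\le t\le\vartheta+T}|X_t-X_\vartheta|>\delta\ \Big|\ F_\vartheta\Big\}\le H_kT/\delta^2,\qquad0<\delta\le1. \tag{18}$$

Take $\delta=\delta_k$. Outside the event in (18), the process can be in the layer only while $\sin N_kt$ belongs to a certain interval of length $4\delta_k$. This takes time at most $HT\delta_k^{1/2}$. Summing over the intervals, we bound the expected time by $H\delta_k^{1/2}+H_kT/\delta_k^2$. Choosing first $\delta_k$ and then $T$ proves the claim.

Let $\tau=\inf\{t:\ln|X_t|\le4r_{k_0}\}$ and $T_n=\tau\wedge\tau_n\wedge1$. Put $\varepsilon=\frac14\min\{c_*,F(4r_{k_0})\}$. Choose the parameters so that the expected time in the $k$-th layer is at most $2^{-k}\varepsilon/(H_k+c_*)$. For $X_0=x$, Itô's formula gives

$$\mathbf E\big(\Phi(X_{T_n})+c_*T_n\big)\le\Phi(x)+\varepsilon.$$

On $\{\tau_n>1\}$ we have $T_n=\tau$ or $T_n=1$, so the variable on the left is at least $4\varepsilon$ there. If $|x|$ is so large that $\Phi(x)\le\varepsilon$, it follows that $\mathbf P\{\tau_n>1\}\le1/2$ for all $n$. Thus $\mathbf P\{\zeta\le1\}\ge1/2$.

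(c) Under the stated hypothesis, Lemmas 2 and 3 provide numbers $s_k$ of one sign. Take all $N_k=0$ in (17). Only the claim about the time in the layers needs a new proof.

The $k$-th layer now consists of two fixed intervals around $\pm x_k$, where $x_k=e^{4r_k+2}$. We treat the positive one; the other is handled in the same way. On the positive half of the band, $\sigma$ takes values in a compact interval $U\not\ni0$ which does not depend on $\delta_k$. Take $\chi$ and $\delta$ from Lemma 4 with $T^2$ in place of $\varepsilon$, and make $\delta_k$ so small that this part of the layer lies in $[x_k-\delta,x_k+\delta]$.

In each time interval of length $T$ let $\vartheta$ be the first visit to this part of the layer. Apply Itô's formula to $\chi(X_t-x_k)$ from $\vartheta$ until the interval ends or $|X_t-X_\vartheta|$ exceeds $1$. The expected time in the layer during this period is at most $2T^2+T^3$. By (18), the rest of the interval contributes at most $H_kT^2$. The total over $[0,1]$ is at most $(3+H_k)T$, as required.

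If $m$ is symmetric, then $\psi$ and $\Psi$ are even in $s$, and $\mathcal L^u=\mathcal L^{-u}$. We may take all $s_k>0$ and replace the factor $x$ in (17) by a smooth positive function equal to $|x|$ for $|x|\ge1$. Together with (a), this proves the last assertion.

**4. Example 1.** By (2), the condition (iv) of Theorem 1 holds whenever $q_t\ge\int z^2\nu_t(dz)$, that is, whenever the continuous part of $m$ carries at least half of its variance. The fraction one half is sharp.

To see this, let $m$ be the sum of a Wiener process of variance $q$ and an independent compensated Poisson process of rate $\lambda$. Then

$$\psi(s)=-\tfrac12qs^2+\lambda\big(\ln|1+s|-s\big),\qquad\psi(-2)=2(\lambda-q).$$

For $q\ge\lambda$ every procedure of Theorem 2 converges. For $0<q<\lambda$ the function $\psi$ is bounded above, so no explosion is possible, but some procedures go to infinity. For $q=0$ we have $\rho\equiv0$, and explosions occur.

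**Example 2.** A continuous part is not necessary. Let $b=q=0$ and $\nu(dz)=\kappa(|z|)z^{-2}dz$, where $\kappa$ is nonincreasing and integrable on $(0,\infty)$. For $s\neq0$ the function $\ln|1-s^2z^2|$ changes sign on $z>0$ only at $\sqrt2/|s|$, from minus to plus. Hence, by (10),

$$\psi(s)=\int_0^\infty\ln|1-s^2z^2|\,\kappa(z)z^{-2}\,dz\le\kappa\big(\sqrt2/|s|\big)\,|s|\,c_1=0.$$

This covers $\nu(dz)=e^{-|z|}|z|^{-1-\alpha}dz$ for $1\le\alpha<2$. For $0<\alpha<1$ the same measure gives $\psi(s)\sim c_\alpha|s|^\alpha$ at infinity, with $c_\alpha>0$. So symmetric tempered stable noise needs no growth condition in Theorem 2 exactly when $\alpha\ge1$.

**Example 3.** The test (7) is sensitive to lower order terms of the Lévy measure. Let $b=q=0$ and

$$\nu(dz)=\Big(\frac1{z^2}+\frac{\ln^\lambda(e/|z|)}{|z|^{1+\alpha}}\Big)I_{\{|z|\le1\}}\,dz,\qquad0<\alpha<1,\quad\lambda\ge0.$$

All these processes are recurrent, and all have the same Cauchy scaling limit at small times. Since $c_1=0$, the first term contributes only $O(\ln|s|)$ to $\psi$. Thus, at infinity,

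$$\psi(s)\sim c_\alpha|s|^\alpha\ln^\lambda|s|,\qquad h(s)\asymp|s|,\qquad\rho(p)\asymp p^{1/\alpha-1}(\ln p)^{-\lambda/\alpha}.$$

By Theorem 3, some smooth positive $\sigma(x)$ produces an explosion if and only if $\alpha>1/2$, or $\alpha=1/2$ and $\lambda>1/2$.

Positive constant factors in the two terms do not affect the calculation. Taking $\lambda=0$, and using Example 2 for $1\le\alpha<2$, we obtain the statement about Cauchy plus $\alpha$-stable noise made in Section 1.

**Remark 1.** The function $G$ in the proof of Theorem 3(a) is even and increases with $|x|$. So that assertion remains true when a drift directed towards the origin is added to (6). In particular, under (7) the procedure (1), with bounded $\gamma$, locally bounded $\sigma$ and $xR(x)\le0$, does not explode.

**Remark 2.** The divergent procedure in Theorem 2 has a coefficient depending on $t$, as the model of [1] allows. In Theorem 3, when slopes of both signs are needed to make the integral converge, we do not know whether a continuous coefficient independent of $t$ can produce an explosion. Discrete time is not covered by Theorem 1, since $V$ is assumed continuous.
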